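\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\cY}{\mathcal Y}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\conf}[1]{\begin{tikzpicture}[scale=.31]
\foreach \xa/\xb/\yy in {#1}{\fill[gray!60] (\xa-1,\yy) rectangle (\xb,\yy+1);}
\draw[very thin] (0,0) grid (8,4);\end{tikzpicture}}

\title[The nucleation barrier under rare interventions]{The Nucleation Barrier of Kawasaki Dynamics\\ under Rare Interventions}
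\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how much a controller can accelerate nucleation in the two--dimensional Ising lattice gas with Kawasaki dynamics, in a fixed large box with open boundary, as the inverse temperature $\beta$ tends to infinity. The binding energy $U$ and the activation energy $\Delta$ satisfy $0<\eps:=2U-\Delta\le U/12$. The controller observes the whole configuration and may force one nearest--neighbour exchange about once every $e^{\kappa\beta}$ steps. Put $\sigma=\min\{U,[\kappa-2U]_+\}$. We prove that the mean time to fill the empty box, minimized over all policies, has exponent $\sigma^2/\eps+O(U)$ when the decision epochs occur independently at random, and $\sigma(2U-\sigma)/\eps+O(U)$ when they are periodic. Without control the exponent is $U^2/\eps+O(U)$. The errors are uniform in $\eps$, $\kappa$ and the size of the box. Up to these errors, the optimal exponents are attained by random stirring at a suitable rate, which requires no observation. For random epochs and $\kappa\le3U$ we also determine the side length of the critical droplet up to an additive constant.
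\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

A supersaturated lattice gas at low temperature condenses only after a rare fluctuation has produced a critical droplet. For Kawasaki dynamics in a finite two--dimensional box with open boundary, this transition was analyzed by den Hollander, Olivieri and Scoppola \cite{HOS}, and sharp asymptotics were obtained by Bovier, den Hollander and Nardi \cite{BHN}; see also the monographs \cite{BH,OV}. Let $U$ be the binding energy, $\Delta$ the activation energy and $\eps=2U-\Delta$. The critical droplet has side length $\lceil U/\eps\rceil$, and the mean nucleation time is of order $e^{\beta\Gamma^*}$ with
\[
\Gamma^*=\frac{U^2}{\eps}+O(U).
\]
Here $U$ plays the role of a surface tension and $\eps$ that of a supersaturation.

It is natural to ask how far outside interventions can shorten this time. De Jongh, Boucherie and van Lieshout \cite{JBL} posed the question for spin--flip dynamics as a Markov decision process (MDP), and de Jongh, Spitoni and Cirillo \cite{JSC} considered growth from two seeds at zero temperature. Our starting point is the work of Baldassarri and de Jongh \cite{BJ}, who introduced an MDP for Kawasaki dynamics in which an action is an exchange along a bond. They study a reduced model whose states are single rectangles. In that model the particles needed to complete a row are supplied by rule, and the droplet does not evaporate between decisions. They report that a time criterion favours exchanges along the sides of the rectangle, away from its corners, while an energy criterion favours exchanges at the corners. Among the problems they leave open are the treatment of several clusters and the comparison with the original low--temperature dynamics.

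In the original dynamics the controller competes with several exponentially long time scales. A particle placed on a flat side leaves after a time of order $e^{U\beta}$, long before the reservoir supplies a second one, which takes a time of order $e^{\Delta\beta}$. A subcritical square of side $\ell$ loses a row after a time of order $e^{(2U+(\ell-2)\eps)\beta}$. It is therefore not clear that isolated exchanges help at all, and the answer should depend on how often they are allowed. This leads to the question we address: \emph{what is the nucleation barrier under the best possible policy, if the controller can act once every $e^{\kappa\beta}$ steps?}

\subsection{Main contributions}

We answer this question to leading order for large critical droplets, on the full configuration space and with the exact transition probabilities. We assume that $\eps\le U/12$ and that the box is large enough to hold a critical droplet, and we put
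\begin{equation}\label{sigma}
\sigma=\sigma(\kappa)=\min\{U,[\kappa-2U]_+\}.
\end{equation}
In the following summary, $O(U)$ is bounded by an absolute constant times $U$.
\begin{itemize}
\item \emph{Random epochs.} The optimal exponent is $\sigma^2/\eps+O(U)$, and for $\kappa\le 3U$ the critical side length is $\sigma/\eps+O(1)$. Thus control replaces the surface tension $U$ by $\sigma$. The barrier stays bounded as $\eps\downarrow0$ if and only if $\kappa\le2U$.
\item \emph{Periodic epochs.} The optimal exponent is $\sigma(2U-\sigma)/\eps+O(U)$. For $2U<\kappa<3U$ and small $\eps$, a periodic schedule is therefore exponentially slower than a random schedule of the same frequency.
\item \emph{Policies.} Up to $O(U)$, both exponents are attained by exchanging along randomly chosen bonds at a suitable rate. For random epochs and $\kappa\ge2U$, a stationary policy that moves only corner particles does not lower the barrier at all.
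\end{itemize}

The proofs have two main ingredients. The first is a growth mechanism. A particle pulled out of a flat side leaves a vacancy behind. At no energy cost, this vacancy can travel to an eroded corner and release a second particle, which joins the first. If the corners are eroded in a suitable way, the pair survives until the reservoir extends it. A single exchange then adds a whole row with probability bounded away from zero.

The second ingredient shows that no policy does essentially better, whatever shapes or numbers of clusters it uses. We write the smallest transition costs available to the controller as a convex combination of two simpler cost functions. We then show that one spanning forest is optimal for both in the Freidlin--Wentzell formulas.

Random stirring turns the model into a non--reversible lattice gas in contact with two heat baths, one of them at infinite temperature. Such dynamics are used to describe alloys under irradiation \cite{Martin}. For the spin--flip analogue, Hurtado, Garrido and Marro \cite{HGM} predicted a reduced low--temperature surface tension from an approximate interface theory and simulations. Our results give a rigorous statement of this kind for conservative dynamics. A general theory of non--reversible chains with rare transitions is developed in \cite{Catoni,CNS,FW}, but we are not aware of an earlier evaluation of the barrier for this model.

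\subsection{Outline}
Section \ref{sec:model} defines the model, collects two facts about its energy landscape and states the results. Section \ref{sec:proof} proves them, beginning with the lower bounds. Section \ref{sec:concl} lists some open problems.

\section{Model and results}\label{sec:model}

\subsection{Kawasaki dynamics}

Let $\Lambda=\{0,\dots,L\}^2$, $\Lambda_0=\{1,\dots,L-1\}^2$ and $\partial^-\Lambda=\Lambda\setminus\Lambda_0$. We identify a configuration $\eta\in\cX=\{0,1\}^\Lambda$ with its set of occupied sites, and write $|\eta|$ for its number of particles. If $b(\eta)$ is the number of nearest--neighbour pairs in $\eta\cap\Lambda_0$, the energy is
\[
H(\eta)=-U\,b(\eta)+\Delta|\eta|.
\]
We write $\square=\emptyset$ for the empty box and $\blacksquare=\Lambda_0$ for the full box.

A \emph{move} is the jump of a particle to an empty neighbouring site of $\Lambda$ (an \emph{exchange}), or the creation or annihilation of a particle in $\partial^-\Lambda$. Moves make $\cX$ a connected graph, and paths in $\cX$ refer to this graph. Let $n_\Lambda$ be the number of oriented bonds with at least one end in $\Lambda$. Kawasaki dynamics is the Markov chain with
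\[
P_\beta(\eta,\eta')=n_\Lambda^{-1}e^{-\beta[H(\eta')-H(\eta)]_+}
\]
if $\eta\to\eta'$ is a move, and with the remaining probability on the diagonal. Note that $P_\beta(\eta,\eta)\ge1/2$. We write $\PP_\eta$ and $\EE_\eta$ for its law and expectation, and $\tau_\cB$ for the hitting time of $\cB\subset\cX$.

\subsection{The Markov decision process}

Fix $\kappa>0$. We consider two ways of generating the decision epochs.
\begin{itemize}
\item \emph{Random clock:} each time $t\ge0$ is an epoch with probability $e^{-\kappa\beta}$, independently of the past.
\item \emph{Periodic clock:} the epochs are the positive multiples of $\lceil e^{\kappa\beta}\rceil$.
\end{itemize}
The periodic clock is the one used in \cite{JBL}, here with an exponentially long period.

The action space $A$ consists of the bonds of $\Lambda$, as in \cite{BJ}, and an idle action $0$. If the controller selects a bond $a$ at an epoch $t$, then $X_{t+1}=X_t^a$, where $\eta^a$ is obtained from $\eta$ by interchanging the occupation variables at the ends of $a$. We call this an \emph{intervention}. If the controller is idle, or if $t$ is not an epoch, then $X_{t+1}$ is drawn from $P_\beta(X_t,\cdot)$.

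A policy $\pi$ may be randomized and may depend on the entire past. We denote the resulting law by $\PP^\pi_\eta$. The quantity of interest is
\[
\mathcal T_\beta(\kappa)=\inf_\pi\EE^\pi_\square[\tau_\blacksquare].
\]
We call a policy \emph{stationary} if it applies one deterministic rule $d:\cX\to A$ at all epochs. The \emph{stirring policy} selects at each epoch a uniformly distributed element of $A$, independently of everything else.

\subsection{The energy landscape}\label{sec:landscape}

In this subsection we take $U=1$ and $0<\eps<1/3$. Put $s(\eta)=2|\eta|-b(\eta)$, which for $\eta\subset\Lambda_0$ is half the perimeter. Then
\[
H(\eta)=s(\eta)-\eps|\eta|.
\]
An exchange changes $s$ by an integer in $[-3,3]$. A creation raises $s$ by $2$, and an annihilation lowers it by $2$.

The number $s(\eta)$ counts the maximal horizontal and vertical runs of particles, where particles in $\partial^-\Lambda$ are regarded as isolated. It is thus at least the number of occupied rows plus the number of occupied columns. With $n_k=\lfloor k^2/4\rfloor$ we obtain the usual isoperimetric inequality
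\begin{equation}\label{iso}
|\eta|>n_{k-1}\quad\Longrightarrow\quad s(\eta)\ge k,
\end{equation}
and therefore
\begin{equation}\label{iso2}
|\eta|\ge n_{k-1}+2\ \text{ and }\ \eta\cap\partial^-\Lambda\ne\emptyset\quad\Longrightarrow\quad s(\eta)\ge k+2.
\end{equation}
Note that $n_k-n_{k-1}=\lfloor k/2\rfloor$.

For $k\ge4$, let $\cQ_k$ be the set of configurations that consist of one $\lfloor k/2\rfloor\times\lceil k/2\rceil$ rectangle in $\Lambda_0$, in either orientation. We call them \emph{quasi--squares}, and put $\cQ=\{\square\}\cup\bigcup_{k\ge4}\cQ_k$. The communication height $\Phi(\eta,\eta')$ is the minimum, over paths from $\eta$ to $\eta'$, of the maximal energy on the path. The stability level of $\eta$ is
\[
V_\eta=\min\{\Phi(\eta,\eta'):H(\eta')<H(\eta)\}-H(\eta),\qquad \min\emptyset=\infty.
\]

The next two lemmas are variants of facts from \cite{HOS,BHN}, where the sliding of a bar around a corner also appears. The number $D_\ell$ below is called the resistance in \cite{BGHNOS}. We include proofs of the precise forms that we need.

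\begin{lem}\label{lem:stable}
Let $k\ge4$ and $\ell=\lfloor k/2\rfloor$, and suppose that $s(\eta)=k$ and $|\eta|>n_{k-1}$.
\begin{itemize}
\item[(i)] We have $V_\eta\ge1$. If $|\eta|\ge n_{k-1}+2$, then $V_\eta\ge\Delta$.
\item[(ii)] If $\eta\in\cQ_k$, then every path from $\eta$ to a configuration with at most $n_{k-1}$ particles reaches an energy of at least $H(\eta)+2+(\ell-2)\eps$, and
\[
V_\eta\ge D_\ell:=\min\{2+(\ell-2)\eps,\ 3-2\eps\}.
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) Until the particle number changes, the energy is at least $H(\eta)$ by \eqref{iso}. A creation then raises it to at least $H(\eta)+\Delta$. An annihilation needs a particle in $\partial^-\Lambda$. By \eqref{iso2} this requires $s\ge k+1$, and it requires $s\ge k+2$ if $|\eta|\ge n_{k-1}+2$.

(ii) By \eqref{iso}, configurations with between $n_{k-1}+1$ and $n_k+1$ particles have energy at least $H(\eta)$. By \eqref{iso2}, a step from $n_{k-1}+2$ to $n_{k-1}+1$ particles starts at an energy of at least $H(\eta)+2+(\ell-2)\eps$. Likewise, a step from $n_k+1$ to $n_k+2$ particles ends at an energy of at least $H(\eta)+3-2\eps$.
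\end{proof}

\begin{lem}\label{lem:reduce}
If $\eta\notin\cQ$, then $V_\eta\le2+\eps$. If $\eta$ is a quasi--square with shorter side $\ell<1/\eps$, then $V_\eta\le2+(\ell-2)\eps$. In particular, for every integer $\ell$ with $3\le\ell<1/\eps$,
\begin{equation}\label{shallow}
0<|\eta|\le\ell^2+1\quad\Longrightarrow\quad V_\eta\le2+(\ell-2)\eps.
\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1.} We show that if $V_\eta>2$, then $\eta$ is a union of full rectangles in $\Lambda_0$ with sides at least $2$ and mutual graph distances at least $3$.

Clearly $\partial^-\Lambda$ is empty. Let $E$ be the connected component of empty sites that contains it. A particle can be created and led through $E$ to any site of $E$ without exceeding the energy $H(\eta)+\Delta$. A particle that is adjacent to $E$ and has $j$ occupied neighbours can be led out and annihilated without exceeding $H(\eta)+j$, and this changes the energy by $j-\Delta$. Hence no site of $E$ has two occupied neighbours, and every particle adjacent to $E$ has at least two.

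Sites of $\Lambda\setminus E$ adjacent to $E$ are occupied, so no site of $E$ has two neighbours in $\Lambda\setminus E$. The components of $\Lambda\setminus E$ are therefore rectangles at mutual distances at least $3$. Their borders are occupied and their sides are at least $2$.

Suppose that one of these rectangles contains an empty site, and let $z$ be the leftmost of its topmost empty sites. Then $z$ has at least two occupied neighbours. Move the vacancy from $z$ up to the top row, and then along that row to a corner. Each intermediate configuration has the form $(\eta\cup\{z\})\setminus\{y\}$ and has energy at most $H(\eta)+2$. The last one has energy at most $H(\eta)$. Filling the corner from outside now lowers the energy, which contradicts $V_\eta>2$.

\smallskip\noindent
\textbf{Step 2.} Let $V_\eta>2+\eps$ and $\eta\ne\square,\blacksquare$. If $H(\eta')\le H(\eta)$ and $\Phi(\eta,\eta')\le H(\eta)+2+\eps$, then $H(\eta')=H(\eta)$ and $V_{\eta'}>2+\eps$. So Step 1 applies to every such $\eta'$.

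Let $R$ be a rectangle of $\eta$, of width $p$ and height $q$. By symmetry, and since $R\ne\Lambda_0$, we may assume that $p\ge q$ and that the row above $R$ lies in $\Lambda_0$. Let $R_0$ be $R$ without its left column, and consider the circuit of sites around $R_0$, corners included. The only particles on it are those of the left column. If $p=q$, we first remove the lowest of them, which raises the energy by $\eps$. What remains is a string of $m\le\min\{p-1,q\}$ particles.

Advance the string clockwise by moving its first particle, then its second, and so on. It always occupies $m$ out of $m+1$ consecutive sites of the circuit, and at most one of these is a corner. As long as it stays in $\Lambda_0$, it has therefore lost at most one internal bond and one bond with $R_0$. The energy stays at most $H(\eta)+2+\eps$. We use this in three ways.
\begin{itemize}
\item If $p\ge q+2$, stop on top of $R_0$. The energy is at most $H(\eta)$, and some empty site has two occupied neighbours. This contradicts Step 1, so $p\le q+1$.
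\item If $p=q+1$, stopping on top of $R_0$ changes the orientation of $R$.
\item If the column to the right of $R$ lies in $\Lambda_0$, continue until the string reaches the bottom of the right side of $R_0$. For $p=q+1$ this translates $R$ by one site. For $p=q$ we complete the translation by inserting a particle through the upper right corner of the circuit. This corner is joined to $\partial^-\Lambda$ by empty sites using only steps up and to the right, because no empty site of $\eta$ has two occupied neighbours.
\end{itemize}
Step 1 applies again after each change of orientation or translation, so $R$ remains at distance at least $3$ from all other rectangles. But these operations and their symmetric versions can bring $R$ onto any site of $\Lambda_0$. Hence there is no other rectangle, and $\eta\in\cQ$.

\smallskip\noindent
\textbf{Step 3.} Remove a side of length $\ell$ from a quasi--square, one corner particle at a time. The energy rises by at most $2+(\ell-2)\eps$ on the way, and its total change is $\ell\eps-1<0$.
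\end{proof}

\subsection{Main results}

In all four theorems $U,\Delta,\kappa$ and $L$ are fixed, $\sigma$ is given by \eqref{sigma}, and
\begin{equation}\label{assumption}
0<\eps\le U/12,\qquad L\ge U/\eps+3.
\end{equation}
We have not optimized the numerical constants.

\begin{thm}\label{thm:random}
For the random clock, the limit $\Gamma(\kappa)=\lim_{\beta\to\infty}\beta^{-1}\log\mathcal T_\beta(\kappa)$ exists, and
\[
\frac{\sigma^2}{\eps}\le\Gamma(\kappa)\le\frac{\sigma^2}{\eps}+200\,U.
\]
\end{thm}

\begin{thm}\label{thm:periodic}
For the periodic clock,
\[
\frac{\sigma(2U-\sigma)}{\eps}-6U\le\liminf_{\beta\to\infty}\frac{\log\mathcal T_\beta(\kappa)}{\beta}\le\limsup_{\beta\to\infty}\frac{\log\mathcal T_\beta(\kappa)}{\beta}\le\frac{\sigma(2U-\sigma)}{\eps}+200\,U.
\]
\end{thm}

\begin{thm}\label{thm:policies}
\leavevmode
\begin{itemize}
\item[(i)] If $2U+12\eps\le\kappa\le3U$, the stirring policy satisfies the upper bounds in Theorems \ref{thm:random} and \ref{thm:periodic}. For smaller $\kappa$, they are satisfied by stirring at a subset of the epochs chosen without observing the configuration. For larger $\kappa$, they are satisfied by remaining idle.
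\item[(ii)] Let the clock be random and let $\pi$ be stationary. Suppose that $\kappa\ge3U$, or that $\kappa\ge2U$ and $\pi$ never moves a particle with three occupied neighbours. Then $\EE^\pi_\square[\tau_\blacksquare]/\EE_\square[\tau_\blacksquare]$ stays bounded away from $0$ and $\infty$ as $\beta\to\infty$.
\item[(iii)] Let the clock be random, let $\kappa<\Delta$, and let $\pi$ be the stirring policy. Then
\[
\liminf_{\beta\to\infty}\beta^{-1}\log\EE^\pi_\square[\tau_\blacksquare]\ge(\Delta-\kappa)(L-1)^2.
\]
\end{itemize}
\end{thm}

\begin{thm}\label{thm:critical}
Let the clock be random, let $\kappa\le3U$, and let $Q\subset\Lambda_0$ be an $\ell\times\ell$ square.
\begin{itemize}
\item[(i)] If $3\le\ell<\sigma/\eps$, then $\sup_\pi\PP^\pi_Q(\tau_\blacksquare<\tau_\square)=O(e^{-\beta(\sigma-\ell\eps)})$ as $\beta\to\infty$.
\item[(ii)] If $\ell\ge\sigma/\eps+72$, then $\PP^\pi_Q(\tau_\blacksquare<\tau_\square)\to1$ for the policy of Theorem \ref{thm:policies}(i).
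\end{itemize}
\end{thm}

The two exponents have a simple interpretation. A quasi--square of side $\ell<U/\eps$ lives for about $e^{(2U+\ell\eps)\beta}$ steps. A random epoch falls within this lifetime with probability about $e^{-\beta[\sigma-\ell\eps]_+}$. If each new row takes one intervention, the total cost is $2\sum_\ell[\sigma-\ell\eps]_+\approx\sigma^2/\eps$. With a periodic clock, a droplet of side less than $\sigma/\eps$ does not survive from one epoch to the next. Thermal fluctuations must then build a square of side $\sigma/\eps$, whose energy is $\sigma(2U-\sigma)/\eps$. For example, at $\kappa=5U/2$ the two barriers are asymptotically $\Gamma^*/4$ and $3\Gamma^*/4$ as $\eps\downarrow0$.

Theorem \ref{thm:policies}(ii) shows that the distinction between side and corner actions made in \cite{BJ} affects the exponent itself. Part (iii) explains why a fast clock has to be thinned in part (i).

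\section{Proof of the main results}\label{sec:proof}

By rescaling $\beta$ we take $U=1$. All estimates are for large $\beta$. The letters $c$ and $K$ denote positive constants that may change from line to line and may depend on $L,\eps,\kappa$, but not on $\beta$.

\subsection{General tools}

Reversibility gives
\begin{equation}\label{rev}
P_\beta^t(\eta,\zeta)=e^{-\beta(H(\zeta)-H(\eta))}P^t_\beta(\zeta,\eta)\le e^{-\beta(H(\zeta)-H(\eta))}.
\end{equation}
Applying this from the first visit to each configuration, we obtain for $r>0$
\begin{equation}\label{rise}
\PP_\eta\big(H(X_t)\ge H(X_u)+r\text{ for some }u<t\le T\big)\le KTe^{-\beta r}.
\end{equation}
We use three known results.

\smallskip\noindent
\textbf{Recurrence} \cite[Theorem 3.1]{MNOS}. If $V_\eta\le v$ for all $\eta\notin\cB$, then for every $\delta>0$ the probability $\max_\eta\PP_\eta(\tau_\cB>e^{\beta(v+\delta)})$ decays faster than any exponential in $\beta$.

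\smallskip\noindent
\textbf{Forest formulas} \cite[Chapter 6, \S3]{FW}, \cite{Catoni}. Let $P$ be an irreducible kernel on $\cX$ and let $\cB\ne\emptyset$. Let $\cG(\cB)$ be the set of directed graphs without cycles that have one arrow out of each state outside $\cB$ and none out of $\cB$. Following the arrows leads each state to a state of $\cB$. Put $Z(\cB)=\sum_{g\in\cG(\cB)}\prod_{e\in g}P(e)$, and let $Z_{\eta\to\zeta}(\cB)$ be the same sum restricted to graphs that lead $\eta$ to $\zeta$. For the chain with kernel $P$ started at $\eta\notin\cB$,
\begin{equation}\label{forest}
\PP(X_{\tau_\cB}=\zeta)=\frac{Z_{\eta\to\zeta}(\cB)}{Z(\cB)},\qquad
\EE[\tau_\cB]=\sum_{\zeta\notin\cB}\frac{Z_{\eta\to\zeta}(\cB\cup\{\zeta\})}{Z(\cB)}\ge\frac{Z(\cB\cup\{\eta\})}{Z(\cB)}.
\end{equation}
In our applications only graphs whose arrows are moves contribute, and we restrict $\cG(\cB)$ to these.

\smallskip\noindent
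\textbf{Stationary policies} \cite[Chapter 7]{Puterman}. In an MDP with finitely many states and actions and with rewards of one sign, a stationary deterministic policy maximizes the expected total reward.

\smallskip
The last result applies to the random clock, with the state consisting of the configuration and the indicator of an epoch. Thus, for each $\beta$, the infimum defining $\mathcal T_\beta$ and the supremum in Theorem \ref{thm:critical}(i) are attained within a fixed finite set of stationary policies.

\subsection{Proof of the lower bound in Theorem \ref{thm:random} and of Theorem \ref{thm:critical}(i)}

For a move $e=(\eta\to\eta')$ put
\[
\varphi(e)=[H(\eta')-H(\eta)]_+,\qquad\underline\varphi(e)=\min\{\varphi(e),2+\sigma\}.
\]
The cost of a graph is the sum of the costs of its arrows. Under a stationary rule $d$, the configuration is an irreducible Markov chain with some kernel $P^d$. For a move $e$, the entry $P^d(e)$ is of order $e^{-\beta\min\{\varphi(e),\kappa\}}$ if $d$ performs $e$, and of order $e^{-\beta\varphi(e)}$ otherwise. By \eqref{forest}, each mean hitting time has an exponential rate. Minimizing over the finitely many rules shows that $\Gamma(\kappa)$ exists.

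Interventions do not create particles, so $\Gamma(\kappa)\ge\Delta$. This proves the lower bound if $\sigma\le3\eps$, because then $\sigma^2/\eps\le9\eps<\Delta$. From now on let $\sigma>3\eps$. For every rule $d$ and every move $e$,
\begin{equation}\label{sandwich}
c\,e^{-\beta\varphi(e)}\le P^d(e)\le2e^{-\beta\underline\varphi(e)}.
\end{equation}

Put $\eps'=\eps/\sigma<1/3$ and $H'(\eta)=s(\eta)-\eps'|\eta|$, and define
\[
\varphi'(e)=[H'(\eta')-H'(\eta)]_+,\qquad\varphi_0(e)=\min\{[s(\eta')-s(\eta)]_+,2\}.
\]
The argument rests on the identity
\begin{equation}\label{convex}
\underline\varphi=\sigma\varphi'+(1-\sigma)\varphi_0.
\end{equation}
Indeed, both sides equal $1$, $2$ and $2+\sigma$ for exchanges that raise $s$ by $1$, $2$ and $3$. Both equal $2-\eps$ for a creation, and both vanish for all other moves.

Fix an integer $\ell$ with $3\le\ell<1/\eps'$ and an $\ell\times\ell$ square $Q$. Put
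\begin{gather*}
\cR=\{\eta:0<|\eta|\le\ell^2+1\},\qquad\cW=\{\eta:|\eta|\ge\ell^2+2\},\\
v=2+(\ell-2)\eps'<3-2\eps',\qquad M=2\ell-\eps'\ell^2+3-2\eps'.
\end{gather*}
By \eqref{assumption}, $\blacksquare\in\cW$. Define the \emph{height} of a move $e$ between $\eta$ and $\eta'$ as $h(e)=\max\{H'(\eta),H'(\eta')\}$. By \eqref{iso2}, every move between $\cR$ and $\cW$ has height at least $M$. By \eqref{shallow} applied to $H'$, every state of $\cR$ has $H'$--stability level at most $v$.

\begin{lem}\label{lem:forest}
There is a graph $f\in\cG(\cW\cup\{\square\})$ with the following properties.
\begin{itemize}
\item[(a)] No arrow of $f$ raises $s$ by $3$. Hence $\varphi(f)=\underline\varphi(f)$.
\item[(b)] $\varphi_0(g)\ge\varphi_0(f)$ for all $g\in\cG(\cW)\cup\cG(\cW\cup\{\square\})$.
\item[(c)] $\varphi'(g)\ge\varphi'(f)+M$ for all $g\in\cG(\cW)$.
\item[(d)] $\varphi'(g)\ge\varphi'(f)+1-\ell\eps'$ for all $g\in\cG(\cW\cup\{\square\})$ that lead $Q$ to $\cW$.
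\end{itemize}
\end{lem}

\begin{proof}
Merge $\cW\cup\{\square\}$ into one root, keeping parallel edges. Take a spanning tree of minimal total height, and let $f$ be this tree oriented towards the root. For reversible costs the link between such trees and optimal graphs is well known, see for instance \cite{Cameron}. The point here is that $f$ is also optimal for $\varphi_0$.

\smallskip\noindent
\textbf{Proof of (c) and (d).} We have $\varphi'(e)=h(e)-H'(\eta)$ for an arrow $e$ out of $\eta$, and $H'(\square)=0$. For all graphs in question, $\varphi'(g)$ is therefore the total height of $g$ minus the constant $\sum_{\eta\in\cR}H'(\eta)$.

If $g\in\cG(\cW)$, delete the arrow by which the route from $\square$ enters $\cW$. This arrow has height at least $M$, and the remaining edges form a spanning tree of the merged graph. This gives (c).

For (d), we apply the bound on the stability levels repeatedly. It yields a path from $Q$ on which $H'\le H'(Q)+v=M-(1-\ell\eps')$. The path cannot enter $\cW$, so it ends at $\square$. Delete the arrow of $g$ by which the route from $Q$ enters $\cW$. Some edge of the path reconnects the two parts of the tree, and this replacement lowers the total height by at least $1-\ell\eps'$.

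\smallskip\noindent
\textbf{Proof of (a).} Let $e=(\eta\to\eta')$ be an arrow of $f$ with $s(\eta')>s(\eta)$. Put $j=s(\eta')-1$ and $n=|\eta|$, so that
\begin{equation}\label{height}
h(e)\ge j+1-\eps'(n+1)>j-\eps'n.
\end{equation}
Let $S_e\subset\cR$ be the set of states whose route in $f$ uses $e$. Let $C_e$ be the component of $\eta$ in $\{H'<h(e)\}$. By minimality of the tree, every edge that leaves $S_e$ has height at least $h(e)$. Hence $C_e\subset S_e$. A path from a minimizer of $H'$ in $C_e$ to a state of lower energy must leave $C_e$. Since the stability level of this minimizer is at most $v$,
\begin{equation}\label{depth}
h(e)-H'(\zeta)\le v<3-2\eps'\qquad\text{for all }\zeta\in C_e.
\end{equation}

Let $\cY_e$ be the component of $\eta$ in $\{s\le j\}$. We claim that
\begin{equation}\label{claim}
s\ge j-1\text{ on }\cY_e,\qquad\text{and}\qquad\cY_e\subset S_e.
\end{equation}
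If the first assertion fails, follow a path in $\cY_e$ from $\eta$ to the first state $\zeta$ with $s(\zeta)\le j-2$; possibly $\zeta=\eta$. All earlier states have $s\in\{j-1,j\}$. No creation or annihilation can connect two of them, so they all have $n$ particles, and $|\zeta|\ge n-1$. Thus $H'\le j-\eps'n$ along the path, and $H'(\zeta)\le j-2-\eps'(n-1)$. By \eqref{height}, $\zeta\in C_e$ and $h(e)-H'(\zeta)\ge3-2\eps'$. This contradicts \eqref{depth}.

It follows that all states of $\cY_e$ have $n$ particles, and \eqref{height} gives $\cY_e\subset C_e\subset S_e$. This proves \eqref{claim}. In particular $s(\eta)\ge s(\eta')-2$, which is (a).

\smallskip\noindent
\textbf{Proof of (b).} Call a pair $(i,\cY)$ a \emph{well} if $i$ is an integer, $\cY\subset\cR$ is a component of $\{s\le i\}$, and $s\ge i-1$ on $\cY$. An arrow $e=(\eta\to\eta')$ \emph{leaves} this well if $\eta\in\cY$ and $\eta'\notin\cY$. This forces
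\begin{equation}\label{levels}
i\in\{s(\eta),s(\eta)+1\}\quad\text{and}\quad i<s(\eta'),
\end{equation}
so $e$ leaves at most $\varphi_0(e)$ wells. Every well is left by some arrow of $g$. Hence $\varphi_0(g)$ is at least the number of wells.

Now let $e\in f$. For each $i$ satisfying \eqref{levels}, the component of $\eta$ in $\{s\le i\}$ is contained in $\cY_e$, and by \eqref{claim} it defines a well. So $e$ leaves exactly $\varphi_0(e)$ wells, and they all lie in $S_e$. If two different arrows of $f$ left the same well, each would lie on the route that starts with the other, which is impossible in a tree. Hence $\varphi_0(f)$ equals the number of wells.
\end{proof}

By \eqref{convex} and parts (a)--(c), we have $\underline\varphi(g)\ge\varphi(f)+\sigma M$ for every $g\in\cG(\cW)$. For every stationary policy $\pi$, \eqref{forest} and \eqref{sandwich} now give
\[
\EE^\pi_\square[\tau_\blacksquare]\ge\EE^\pi_\square[\tau_\cW]\ge\frac{Z(\cW\cup\{\square\})}{Z(\cW)}\ge c\,e^{\beta\sigma M}.
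\]
For the largest admissible $\ell$ we have $0<1-\eps'\ell\le\eps'$, so $2\ell-\eps'\ell^2\ge1/\eps'-\eps'$. Thus $M\ge1/\eps'$ and $\sigma M\ge\sigma^2/\eps$, which is the lower bound in Theorem \ref{thm:random}.

Using (d) in place of (c), together with the first formula in \eqref{forest}, we obtain
\[
\PP^\pi_Q(\tau_\blacksquare<\tau_\square)\le\PP^\pi_Q(\tau_\cW<\tau_\square)\le Ke^{-\beta\sigma(1-\ell\eps')}=Ke^{-\beta(\sigma-\ell\eps)}.
\]
This is Theorem \ref{thm:critical}(i). \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:periodic}}

The bound is trivial if $\sigma\le3\eps$. Otherwise let $\ell\ge3$ be the largest integer with $\ell\eps<\sigma$. Define $\cW$ as above, and now put $M=2\ell-\eps\ell^2+3-2\eps$. Since $\ell\ge\sigma/\eps-1$, we have $M\ge\sigma(2-\sigma)/\eps$. The process can enter $\cW$ only by a creation, so $H(X_{\tau_\cW})\ge M$ by \eqref{iso2}.

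Fix any policy $\pi$, and put $T=e^{\beta(M-6)}$ and $t_0=\lceil e^{\beta(2+\sigma-\eps)}\rceil$. The period of the clock is much larger than $t_0$, so every time interval of length $3t_0$ contains $t_0$ consecutive uncontrolled steps. By \eqref{shallow} and recurrence, with probability $1-o(1)$ each such interval in $[0,T]$ contains a visit to $\{\square\}\cup\cW$. On this event, $\tau_\cW\le T$ implies that $X_t=\square$ and $H(X_{t+u})\ge M$ for some $t\le T$ and $u\le4t_0$.

For fixed $t$ and $u$, at most one epoch lies between $t$ and $t+u$, and an intervention raises the energy by at most $3$. We apply \eqref{rev} before and after this epoch, and sum over the configurations at the epoch and over all actions. This bounds the probability for fixed $t$ and $u$ by $Ke^{-\beta(M-3)}$. Therefore, uniformly in $\pi$,
\[
\PP^\pi_\square(\tau_\cW\le T)\le KTt_0e^{-\beta(M-3)}+o(1)=o(1).
\]
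Hence $\mathcal T_\beta(\kappa)\ge T/2$ for large $\beta$. \qed

\subsection{Adding a row}\label{sec:row}

This subsection concerns the uncontrolled dynamics.

\begin{lem}\label{lem:return}
Suppose that $V_\eta\ge D>0$, and let $\theta$ be the first time at which the energy is at least $H(\eta)+D$. Then $\PP_\eta(X_t=\eta,\ \theta>t)\ge c$ for all $t\le ce^{\beta D}$.
\end{lem}

\begin{proof}
By \eqref{rise}, $\PP_\eta(\theta>t)\ge1/2$ for $t\le ce^{\beta D}$. The kernel $\hat P$ of the chain killed at $\theta$ is reversible, and every state it can reach from $\eta$ has energy at least $H(\eta)$. By the Cauchy--Schwarz inequality,
\[
\hat P^{2t}(\eta,\eta)=\sum_\zeta\hat P^t(\eta,\zeta)^2e^{\beta(H(\zeta)-H(\eta))}\ge\frac1{4|\cX|}.
\]
Odd times follow from $P_\beta(\eta,\eta)\ge1/2$.
\end{proof}

Write $\eta\rightsquigarrow\eta'$ if $\PP_\eta(\tau_{\eta'}\le Ke^{\Delta\beta})\ge c$ for some $c$ and $K$. This relation is transitive, and it holds for every move that does not raise the energy.

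Fix $Q\in\cQ_k$ with $Q\ne\blacksquare$, and put $\ell=\lfloor k/2\rfloor$ and $w=\lceil k/2\rceil$. A row can be added inside $\Lambda_0$ along one of the longest sides of $Q$. We choose coordinates in which
\[
Q=[1,w]\times[3-\ell,2],\qquad Q^+=[1,w]\times[3-\ell,3]\in\cQ_{k+1},
\]
where intervals consist of integers. A \emph{stack} is a subset of $Q^+$ that contains, with each site, all sites of $Q^+$ below it. If $\eta$ and $\eta\cup\{x\}$ are stacks and $x\notin\eta$, we can \emph{drop} a particle onto $x$: create it at the top of the column of $x$ and move it straight down. No step after the creation raises the energy. We claim that in this situation
\begin{equation}\label{fill}
V_\eta\ge\Delta\quad\Longrightarrow\quad\eta\rightsquigarrow\eta\cup\{x\}.
\end{equation}
To see this, take $D=\Delta$ in Lemma \ref{lem:return}. For $t\le ce^{\Delta\beta}$, consider the event that $X_t=\eta$, $\theta>t$, and the next steps perform the drop. It has probability at least $ce^{-\Delta\beta}$. On it $\theta=t+1$, so these events are disjoint, and \eqref{fill} follows by summing over $t$.

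The next lemma describes the usual thermal growth.

\begin{lem}\label{lem:thermal}
If $2\le D\le D_\ell$, then $\PP_Q(\tau_{Q^+}\le Ke^{\beta D})\ge ce^{-\beta(3-2\eps-D)}$.
\end{lem}

\begin{proof}
Put $Q_j=Q\cup([1,j]\times\{3\})$. By Lemma \ref{lem:stable}, $V_Q\ge D$, $V_{Q_1}\ge1$, and $V_{Q_j}\ge\Delta$ for $j\ge2$. For $t\le ce^{\beta D}$ and $u\le ce^\beta$, consider the following event. The chain stays below $H(Q)+D$ for $t$ steps and is then at $Q$. Next a drop produces $Q_1$. The chain stays below $H(Q_1)+1$ for $u$ further steps and is then at $Q_1$. Finally a drop produces $Q_2$.

By Lemma \ref{lem:return}, this event has probability at least $ce^{-2\Delta\beta}$. The creation in the second drop is the first step that reaches the energy $H(Q)+3-2\eps$, and $t$ is the last earlier visit to $Q$. So the events are disjoint, and their union has probability at least $ce^{\beta(D+1-2\Delta)}=ce^{-\beta(3-2\eps-D)}$. Finally, $Q_2\rightsquigarrow Q^+$ by \eqref{fill}.
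\end{proof}

We turn to growth by a single intervention. Assume that $\ell\ge20$. Put $F=[1,w]\times[3-\ell,0]$ and, for $5\le i<j\le w-2$,
\begin{align*}
G&=F\cup\big([3,w-2]\times\{1\}\big)\cup\big([4,w-2]\times\{2\}\big),\\
B_{i,j}&=F\cup\big([4,w-2]\times\{1\}\big)\cup\big([5,w-2]\times\{2\}\big)\cup\big([i,j]\times\{3\}\big).
\end{align*}
Thus $G$ is $Q$ with nine particles missing at its two upper corners, and $H(G)=H(Q)+9\eps$. Let $a$ be the bond between $(6,2)$ and $(6,3)$. Starting from $G^a$, perform the following jumps in order:
\begin{equation}\label{moves}
\begin{gathered}
(6,1)\to(6,2),\qquad(5,1)\to(6,1),\qquad(4,1)\to(5,1),\\
(4,2)\to(3,2),\qquad(3,1)\to(4,1),\\
(3,2)\to(3,3),\qquad(3,3)\to(4,3),\qquad(4,3)\to(5,3).
\end{gathered}
\end{equation}
The jumping particle has $3,3,3,1,2,0,0,0$ bonds before these eight jumps and $3,3,3,1,2,0,0,2$ bonds after them. So no jump raises the energy. The result is $B_{5,6}$, see Figure \ref{fig:moves}.

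\begin{figure}[ht]
\centering
\begin{tabular}{ccccc}
\conf{1/8/0,3/8/1,4/8/2}&
\conf{1/8/0,3/8/1,4/5/2,7/8/2,6/6/3}&
\conf{1/8/0,3/3/1,5/8/1,4/8/2,6/6/3}&
\conf{1/8/0,4/8/1,3/3/2,5/8/2,6/6/3}&
\conf{1/8/0,4/8/1,5/8/2,5/6/3}\\
$G$&$G^a$&{\small after 3 jumps}&{\small after 5 jumps}&$B_{5,6}$
\end{tabular}
\caption{\small The window $[1,8]\times[0,3]$. The vacancy left by the intervention moves to the eroded corner and releases a second particle.}
\label{fig:moves}
\end{figure}

The configuration $B_{5,6}$ does not have minimal perimeter, so Lemma \ref{lem:stable} does not apply to it. We must show that the new row nevertheless cannot slide back into the corners.

\begin{lem}\label{lem:trap}
For $5\le i<j\le w-2$ we have $V_{B_{i,j}}\ge\Delta$.
\end{lem}

\begin{proof}
Write $B=B_{i,j}$, and let $\nu(x)$ be the number of occupied neighbours of $x$ in the current configuration. For a configuration inside $\Lambda_0$, a jump from $x$ to $y$ changes $s$ by $\nu(x)-\nu(y)+1$.

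Every nonempty row and column of $B$ is an interval of length at least $2$. Hence $\nu\ge2$ on particles and $\nu\le2$ on empty sites, and every exchange raises $s$. The increase is $1$ exactly when $\nu(x)=\nu(y)=2$. The empty sites with $\nu=2$ are $(3,1)$, $(4,2)$ and $(w-1,1)$, together with $(i-1,3)$ if $i>5$ and $(j+1,3)$ if $j<w-2$. Inspecting their neighbours gives the following complete list of exchanges that raise $s$ by $1$. To each we assign a segment $I$ that contains it.

\begin{center}\small
\begin{tabular}{lllll}
\toprule
exchange&condition&segment $I$&inner side&anchor\\
\midrule
$(i,3)\to(i-1,3)$&$i>5$&$[5,w-2]\times\{3\}$&below&none\\
$(j,3)\to(j+1,3)$&$j<w-2$&$[5,w-2]\times\{3\}$&below&none\\
$(4,1)\to(3,1)$&always&$[1,4]\times\{1\}$&below&$(5,1)$\\
$(5,2)\to(4,2)$&$i>5$&$[4,i-1]\times\{2\}$&below&$(i,2)$\\
$(4,1)\to(4,2)$&$i=5$&$\{4\}\times[1,3]$&right&$(4,0)$\\
$(4,1)\to(4,2)$&$i>5$&$\{4\}\times[1,2]$&right&$(4,0)$\\
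$(5,2)\to(5,3)$&$i=6$&$\{5\}\times[2,3]$&right&$(5,1)$\\
$(w-2,2)\to(w-2,3)$&$j=w-3$&$\{w-2\}\times[1,3]$&left&$(w-2,0)$\\
\bottomrule
\end{tabular}
\end{center}

\noindent
Each segment has the following two properties in $B$, where sites outside $\Lambda$ count as empty.
\begin{itemize}
\item[(P1)] The translates of $I$ by one and two steps to the inner side are fully occupied. Its translates by one and two steps to the opposite, outer, side are empty.
\item[(P2)] The anchor, if there is one, is one of the two sites that prolong $I$. It is occupied, and so are its three neighbours outside $I$. Any other prolonging site is empty, and so are its three neighbours outside $I$.
\end{itemize}

Let $\xi$ be obtained from $B$ by rearranging the particles within $I$, and let $\lambda$ be the lattice line containing $I$. By (P1), every nonempty line other than $\lambda$ is still an interval of length at least $2$. Hence $s(\xi)-s(B)$ is the number of runs of $\xi$ in $\lambda$ minus one. So $s(\xi)\ge s(B)$, with equality only if $\xi=B$ or $\xi$ differs from $B$ by a translation of the bar in row $3$.

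We claim that every exchange from $\xi$ that is not within $I$ raises $s$. Outside $I$ we still have $\nu\ge2$ on particles and $\nu\le2$ on empty sites. Off $\lambda$ this follows from the interval property. At the prolonging sites it follows from (P2). The remaining sites of $\lambda\setminus I$ have the same neighbours as in $B$. So only exchanges with exactly one end in $I$ remain, and there are four kinds.
\begin{itemize}
\item A particle of $I$ jumps to the outer side. It loses its inner bond. It gains a bond only if it was next to the anchor, and in that case it gains one and loses at least two.
\item A particle of $I$ jumps to an empty prolonging site. It loses its inner bond and gains none.
\item The anchor particle jumps into $I$. It loses three bonds and gains at most two.
\item A particle at a site $x$ on the inner side jumps to $y\in I$. It gains one bond for each occupied neighbour of $y$ in $\lambda$. Each such neighbour has an occupied inner neighbour adjacent to $x$. In addition, $x$ has an occupied neighbour in the second inner translate. So the particle loses more bonds than it gains.
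\end{itemize}
This proves the claim.

Consider now a path from $B$ that stays below the energy $H(B)+\Delta$. As long as it uses only exchanges, it has $s\le s(B)+1$. By the table and the claim, it then visits only rearrangements $\xi$ as above of configurations $B_{i',j'}$ with $j'-i'=j-i$. These have energy at least $H(B)$ and no particle in $\partial^-\Lambda$. An annihilation is therefore impossible, and a creation would reach $H(B)+\Delta$. So the path never goes below $H(B)$.
\end{proof}

\begin{lem}\label{lem:row}
Let $\ell\ge20$. Then $G^a\rightsquigarrow Q^+$, and
\begin{equation}\label{window}
P_\beta^t(Q,G)\ge ce^{-9\eps\beta}\qquad\text{for }Ke^{\Delta\beta}\le t\le ce^{\beta D_\ell}.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{moves}, Lemma \ref{lem:trap} and \eqref{fill},
\[
G^a\rightsquigarrow B_{5,6}\rightsquigarrow B_{5,7}\rightsquigarrow\dots\rightsquigarrow B_{5,w-2}.
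\]
The last configuration has $n_k+w-17\ge n_k+2$ particles. Complete its rows $1,2,3$ in this order, extending each by one site at a time. All intermediate configurations are stacks with $s=k+1$. Lemma \ref{lem:stable}(i) and \eqref{fill} give $B_{5,w-2}\rightsquigarrow Q^+$.

Since $|G|=n_k-9\ge n_{k-1}+2$, the same argument gives $G\rightsquigarrow Q$. Together with Lemma \ref{lem:return} for $Q$ and $D=D_\ell$, this yields $P_\beta^t(G,Q)\ge c$ in the stated range of $t$. Now \eqref{window} follows from \eqref{rev}.
\end{proof}

\subsection{Proof of the upper bounds and of Theorems \ref{thm:policies}(i) and \ref{thm:critical}(ii)}

We first assume that $\kappa=2+\sigma$ with $12\eps\le\sigma\le1$, and let $\pi$ be the stirring policy. For the periodic clock we allow any period in $[e^{\kappa\beta},2e^{\kappa\beta}]$ and any phase. The estimates below are uniform in both.

Let $\rho$ be the time of the first intervention. Up to time $\rho$, the process follows an uncontrolled chain that is independent of $\rho$. Moreover $\EE^\pi[\rho]\le Ke^{\kappa\beta}$. For each $K$ there is a $c$ such that $\PP^\pi(\rho>Ke^{\kappa\beta})\ge c$; for the periodic clock this holds because the idle action has positive probability. Put $t_1=\lceil e^{\beta(2+2\eps)}\rceil$. By Lemma \ref{lem:reduce} and recurrence, $t_1$ uncontrolled steps contain a visit to $\cQ$, except with superexponentially small probability.

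\begin{lem}\label{lem:stir}
Let $Q,Q^+,k$ and $\ell$ be as in Section \ref{sec:row}.
\begin{itemize}
\item[(a)] If $2\le D\le\min\{D_\ell,\kappa\}$, then
\[
\PP^\pi_Q\big(\tau_{Q^+}\le\min\{\rho,e^{3\beta}\}\big)\ge ce^{-\beta(3-2\eps-D)}.
\]
\item[(b)] Let $\ell\ge20$. If the clock is random, or if $\kappa<D_\ell$, then
\[
\PP^\pi_Q\big(\tau_{Q^+}\le\min\{\rho+t_1,e^{3\beta}\}\big)\ge ce^{-\beta(9\eps+[\kappa-D_\ell]_+)}.
\]
\item[(c)] If $\ell\ge\sigma/\eps+60$, then with probability tending to $1$ the process started at $Q$ reaches $\bigcup_{j>k}\cQ_j$ within $e^{4\beta}$ steps and before visiting $\square$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from Lemma \ref{lem:thermal} and the independence of $\rho$.

For (b), note that $\kappa$ and $D_\ell$ exceed $\Delta$. Hence $\rho$ falls in the time window of \eqref{window} with probability at least $ce^{-\beta[\kappa-D_\ell]_+}$. For the random clock this holds because $\rho$ is geometric with parameter of order $e^{-\kappa\beta}$. For the periodic clock, the second epoch lies in the window and equals $\rho$ with probability at least $c$. Given such a value of $\rho$, we have $X_\rho=G$ with probability at least $ce^{-9\eps\beta}$. With probability at least $c$, the selected bond is $a$ and no other intervention occurs in the next $Ke^{\Delta\beta}$ steps. Since $G^a\rightsquigarrow Q^+$, this proves (b).

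For (c) we repeat the attempt, and we must exclude that unsuccessful interventions destroy the droplet. A \emph{round} starts in $\cQ_k$. It ends at the first visit to $\cQ$ from time $\rho+t_1$ onwards, or at time $\rho+2t_1$ if that comes first. It \emph{fails} if one of the following happens during the round:
\begin{itemize}
\item[(F1)] $|X_t|\le n_{k-1}$ for some $t\le\rho$;
\item[(F2)] $H(X_\rho)>H(Q)+10\eps$;
\item[(F3)] there is an epoch after $\rho$;
\item[(F4)] $H(X_t)\ge H(X_u)+2+12\eps$ for some $\rho<u<t$;
\item[(F5)] the round ends outside $\cQ$.
\end{itemize}
By Lemma \ref{lem:stable}(ii) and \eqref{rise}, (F1) has probability at most $K\EE^\pi[\rho]e^{-\beta(2+(\ell-2)\eps)}$. By \eqref{rev}, (F2) has probability at most $Ke^{-10\eps\beta}$. The probability of (F3) is at most $2t_1e^{-\kappa\beta}$. In the absence of (F3), the process is uncontrolled from time $\rho+1$, so (F4) contributes at most $Kt_1e^{-\beta(2+12\eps)}$ by \eqref{rise}, and (F5) is negligible. Since $\sigma\ge12\eps$, a round fails with probability at most $Ke^{-10\eps\beta}$.

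We claim that $|X_t|>n_{k-1}$ throughout a round that does not fail. The absence of (F1) and (F2), together with \eqref{iso}, gives
\[
|X_{\rho+1}|=|X_\rho|\ge n_k-10,\qquad H(X_{\rho+1})\le H(Q)+3+10\eps.
\]
Since $\ell\ge72$, we have $n_k-70>n_{k-1}$. Suppose that the particle number falls to $n_k-70$ later in the round. For $m=1,\dots,5$, let $\zeta_m$ be the first configuration after time $\rho$ with $n_k-14m$ particles. It is reached by an annihilation from the energy $H(\zeta_m)+2-\eps$. The absence of (F4) gives
\[
H(\zeta_1)<H(X_{\rho+1})+13\eps,\qquad H(\zeta_{m+1})<H(\zeta_m)+13\eps.
\]
Now $H(\zeta_m)=H(Q)+s(\zeta_m)-k+14m\eps$. Hence $s(\zeta_1)<k+3+9\eps$ and $s(\zeta_{m+1})<s(\zeta_m)$. As $s$ is an integer, $s(\zeta_5)\le k-1$, which contradicts \eqref{iso}. This proves the claim. In particular, a round that does not fail ends in $\cQ_j$ for some $j\ge k$.

Each round visits $\bigcup_{j>k}\cQ_j$ with probability at least $ce^{-9\eps\beta}$. If $\kappa<D_\ell$, this follows from (b). Otherwise $D_\ell=3-2\eps$, and it follows from (a) with $D=D_\ell$. Repeat rounds until one fails or visits $\bigcup_{j>k}\cQ_j$. The mean number of rounds is at most $Ke^{9\eps\beta}$. So a failure occurs with probability at most $Ke^{-\eps\beta}$, and the mean total duration is at most $Ke^{\beta(\kappa+9\eps)}=o(e^{4\beta})$. This proves (c).
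\end{proof}

Suppose that numbers $\gamma_\ell\ge0$ have the following property: from any quasi--square other than $\blacksquare$ with shorter side $\ell$, a larger quasi--square is reached within $e^{4\beta}$ steps with probability at least $ce^{-\beta\gamma_\ell}$. From any configuration, $\cQ$ is reached within $t_1$ steps with probability at least $c$. From $\square$, four consecutive drops produce a $2\times2$ square with probability at least $ce^{-8\beta}$. Each $\ell$ corresponds to two values of $k$. Whatever the past, each block of $2Le^{4\beta}$ steps therefore contains a visit to $\blacksquare$ with probability at least $c\exp(-\beta(8+2\sum_\ell\gamma_\ell))$. Consequently
\begin{equation}\label{ladder}
\limsup_{\beta\to\infty}\beta^{-1}\log\EE^\pi_\square[\tau_\blacksquare]\le12+2\sum_{\ell\ge2}\gamma_\ell.
\end{equation}
By Lemma \ref{lem:stir}(c), we may take $\gamma_\ell=0$ for $\ell\ge\sigma/\eps+60$.

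\smallskip\noindent
\textbf{Random clock.} For $\ell<20$, Lemma \ref{lem:stir}(a) with $D=2$ allows $\gamma_\ell=1$. For $20\le\ell<\sigma/\eps+60$, Lemma \ref{lem:stir}(b) allows $\gamma_\ell=11\eps+[\sigma-\ell\eps]_+$. Since $2\sum_{\ell\ge1}[\sigma-\ell\eps]_+\le\sigma^2/\eps$, the right side of \eqref{ladder} is at most
\[
12+36+22(\sigma+41\eps)+\frac{\sigma^2}{\eps}\le\frac{\sigma^2}{\eps}+150.
\]

\smallskip\noindent
\textbf{Periodic clock.} For $\ell\le\sigma/\eps$, Lemma \ref{lem:stir}(a) with $D=D_\ell$ allows $\gamma_\ell=1-\ell\eps$. For the at most $60$ remaining values we take $D=2$ and $\gamma_\ell=1$. The right side of \eqref{ladder} is at most
\[
132+2\int_0^{\sigma/\eps}(1-\eps x)\,dx=\frac{\sigma(2-\sigma)}{\eps}+132.
\]

\smallskip\noindent
\textbf{Case $\kappa<\kappa_0:=2+12\eps$.} For the random clock, retain each epoch independently with probability $e^{-\beta(\kappa_0-\kappa)}$. For the periodic clock, retain every $m$th epoch, where $m$ is the least integer with $m\lceil e^{\kappa\beta}\rceil\ge e^{\kappa_0\beta}$. Stir at the retained epochs and remain idle at the others. The preceding bounds then apply with $12\eps$ in place of $\sigma$. They give exponents of at most $144\eps+150\le162$ and $24+132=156$, respectively.

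\smallskip\noindent
\textbf{Case $\kappa>3$.} The derivation of \eqref{ladder} also applies to the idle policy. Lemma \ref{lem:thermal} with $D=D_\ell$ allows $\gamma_\ell=[1-\ell\eps]_+$, so the exponent is at most $1/\eps+12$.

\smallskip
This completes the proofs of Theorems \ref{thm:random}, \ref{thm:periodic} and \ref{thm:policies}(i). Theorem \ref{thm:critical}(ii) follows by applying Lemma \ref{lem:stir}(c) at most $2L$ times, to the thinned clock if $\kappa<\kappa_0$. Indeed, $\ell\ge\sigma/\eps+72$ implies $\ell\ge\max\{\sigma,12\eps\}/\eps+60$. \qed

\subsection{Proof of Theorem \ref{thm:policies}(ii) and (iii)}

An exchange raises the energy by at most $3$. It raises it by at most $2$ unless the moving particle has three occupied neighbours. Under either hypothesis of (ii), every move $e$ performed by the policy thus has $\varphi(e)\le\kappa$. Hence $cP_\beta(e)\le P^d(e)\le KP_\beta(e)$ for all moves, and (ii) follows from \eqref{forest}.

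For (iii), consider a nonempty configuration. If it has a particle in $\partial^-\Lambda$, this particle can be annihilated at once. Otherwise an intervention can push a topmost particle upwards. That particle then has no bonds, and it can walk straight up and be annihilated. So within $L+1$ steps, a particle is lost before any is created with probability at least $ce^{-\kappa\beta}$. A creation occurs within these steps with probability at most $Ke^{-\Delta\beta}$. The next change of the particle number is therefore an increase with probability at most $p=Ke^{-\beta(\Delta-\kappa)}$.

Put $n=(L-1)^2$. By comparison with a biased random walk, an excursion from $\square$ reaches $n$ particles with probability at most $Kp^{n-1}$. Each excursion is preceded by a stay at $\square$ of mean length at least $ce^{\Delta\beta}$. Hence the exponent is at least $\Delta+(n-1)(\Delta-\kappa)\ge n(\Delta-\kappa)$. \qed

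\section{Conclusions and future work}\label{sec:concl}

Under assumption \eqref{assumption}, we have determined the optimal nucleation exponent of controlled Kawasaki dynamics up to a bounded multiple of $U$, for every $\kappa>0$ and for two clocks. To this precision the result depends on the schedule of the interventions, and observing the system brings no advantage.

The terms of order $U$ remain open. They should depend on the control of small droplets, and on the least erosion that lets one exchange start a stable row. Our construction uses nine missing particles, and we do not claim that this is minimal. For $\kappa\le2U$ these terms are the entire exponent, and feedback may well matter there.

Other restrictions on the controller also deserve study. The controller could choose its own epochs subject to a minimal spacing, or have a fixed budget of interventions. One could also ask what corner exchanges achieve for $\kappa<2U$, where Theorem \ref{thm:policies}(ii) no longer applies.

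Finally, the lower bound uses only the decomposition \eqref{convex} and a bound on the depth of subcritical wells. It would be interesting to see whether it extends to anisotropic interactions, to other lattices, or to three dimensions, where each new layer must itself be nucleated.

\end{document}
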